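# Equitable Partitions of Concave Free Energies via Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mladenov and Kersting showed that equitable partitions of concave free energies are lifting partitions. Their argument passes through the symmetries of a linear program, fractional automorphisms and the Birkhoff–von Neumann theorem. We give a short, self-contained proof that needs none of these. It applies one fact twice: averaging over the classes of a partition preserves the sum over each class. The first application shows that the average is feasible. The second computes the change in free energy exactly, as a combination of relative entropies. The only analytic inequality used is $\log t\geq 1-1/t$.

## 1 INTRODUCTION

Marginals of graphical models with cycles are hard to compute. Variational methods approximate them by maximizing a free energy over locally consistent beliefs [9], and concave free energies make this maximization tractable [5, 10].

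Lifted inference shrinks the problem by forcing indistinguishable beliefs to be equal. Bui et al. justified this for the orbits of an automorphism group [1, 2]. Equitable partitions can be coarser than orbit partitions, and they are known to lift linear programs [4] and convex quadratic programs [8]. The main theorem of Mladenov and Kersting [7, Thm. 4] states that they also lift concave free energies. We know of no other proof of that theorem. The closest later result, due to Zhu and Chen [11], treats programs that are convex and differentiable on a box. Free energies do not meet these hypotheses in general.

Our goal is to prove the theorem of [7] directly from the definitions. Like the works above, we average a feasible point over the classes and show that **a)** it stays feasible and **b)** its objective does not decrease. The simplification lies in the two verifications. For **a)**, we count positions in the model itself. For **b)**, an exact identity replaces the appeal to permutations and concavity. The proof covers factors of any arity, all finite state spaces, negative entropy coefficients and beliefs with zero entries.

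Section 2 fixes the definitions, and Section 3 contains the proof. Section 4 compares it with the earlier arguments on a small example.

## 2 BACKGROUND

We recall the variational problem first and the partitions second. The setting is that of [7].

**Variational Inference in MRFs.** A Markov random field (MRF) $G$ has finitely many variables $i$, each with a finite state space, and finitely many factors $\alpha$, each on a nonempty set of variables. The letter $r$ ranges over both variables and factors. The potentials $\boldsymbol\theta=(\theta_r(x))$ and the beliefs $\boldsymbol\mu=(\mu_r(x))$ are real vectors with one coordinate $(r,x)$ for every state $x$ of every $r$.

The local polytope $\mathcal L(G)$ consists of all $\boldsymbol\mu\geq0$ with

$$\sum_s\mu_i(s)=1\qquad\text{and}\qquad\sum_{x:\,x_i=s}\mu_\alpha(x)=\mu_i(s)\quad\text{for all } i\in\alpha \text{ and all } s .$$

Given a temperature $T\geq 0$ and coefficients $\boldsymbol c=(c_r)$, the problem is

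$$\max_{\boldsymbol\mu\in\mathcal L(G)}F(\boldsymbol\mu),\qquad F(\boldsymbol\mu)=\sum_{r,x}\mu_r(x)\big[\theta_r(x)-Tc_r\log\mu_r(x)\big],\tag{1}$$

with $0\log0=0$. The maximum is attained, because $F$ is continuous and $\mathcal L(G)$ is nonempty and compact.

We write $\boldsymbol c\in\mathcal C(G)$, and call $F$ a **concave energy**, if there are **counting numbers** $c_{ii},c_{\alpha\alpha},c_{i\alpha}\geq0$ with

$$c_\alpha=c_{\alpha\alpha}+\sum_{i\in\alpha}c_{i\alpha},\qquad c_i=c_{ii}-\sum_{\alpha\ni i}c_{i\alpha}.\tag{2}$$

For probability distributions $p,q$ such that $q>0$ wherever $p>0$, the bound $\log t\geq1-1/t$ gives Gibbs' inequality for the relative entropy:

$$\mathrm{KL}(p\,\|\,q):=\sum_{x:\,p(x)>0}p(x)\log\frac{p(x)}{q(x)}\;\geq\sum_{x:\,p(x)>0}\big(p(x)-q(x)\big)\;\geq\;0.\tag{3}$$

**Equitable and Lifting Partitions.** A vector **respects** a partition of its coordinates if it is constant on each class. A partition is a **lifting partition** of Eq. 1 if some maximizer respects it.

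The **factor graph** of $G$ has a node for every variable, every factor and every **position** $(i,\alpha)$ with $i\in\alpha$. Its edges join each position $(i,\alpha)$ to $i$ and to $\alpha$. The three kinds of nodes receive disjoint sets of colors, which record the potentials. Variables of one color have the same states and the same potential. Factors of one color have the same potential under every color-preserving identification of their positions.

A partition $\mathcal P$ of these nodes is **equitable** if any two nodes $u\sim v$ of the same class have the same color and equally many neighbors in every class. A position has only one neighbor of each kind, so $(i,\alpha)\sim(j,\beta)$ implies $i\sim j$ and $\alpha\sim\beta$.

For $\alpha\sim\beta$, possibly with $\alpha=\beta$, a **matching** is a bijection $\pi:\alpha\to\beta$ such that $(i,\alpha)\sim(\pi(i),\beta)$ for all $i\in\alpha$. It carries a state $x$ of $\alpha$ to the state $\pi x$ of $\beta$ given by $(\pi x)_{\pi(i)}=x_i$. The **induced partition** $\mathcal P'$ of the belief coordinates groups

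- $(i,s)$ with $(j,s)$ whenever $i\sim j$, and
- $(\alpha,x)$ with $(\beta,\pi x)$ for every matching $\pi:\alpha\to\beta$.

Identities, inverses and compositions of matchings are matchings, so this is a partition. It is the one constructed after Lemma 1 of [7]. We use only its definition and not that lemma. As in [7], the role of the colors is to ensure that $\boldsymbol\theta$ respects $\mathcal P'$.

## 3 LIFTING CONCAVE FREE ENERGIES

We begin with the hypothesis on the energy, then record the one property of averaging that we need, and then prove the theorem.

**Definition 1** ([7])**.** *An* **equitable partition of a concave energy** *is an equitable partition of $G$ such that $r\sim r'$ implies $c_r=c_{r'}$.*

Let $\bar{\boldsymbol\mu}$ be obtained from $\boldsymbol\mu$ by replacing each coordinate with the mean over its class in $\mathcal P'$. Then $\bar{\boldsymbol\mu}$ respects $\mathcal P'$ and has the same sum as $\boldsymbol\mu$ over each class. This gives:

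**Observation 2.** *If $\boldsymbol f$ respects $\mathcal P'$, then $\langle\boldsymbol f,\bar{\boldsymbol\mu}\rangle=\langle\boldsymbol f,\boldsymbol\mu\rangle$.*

**Theorem 3** (Equitable Partitions Lift Concave Energies)**.** *Let $G$ be an MRF, let $\boldsymbol c\in\mathcal C(G)$, and let $\mathcal P$ be an equitable partition of the energy. Then $\mathcal P'$ is a lifting partition of Eq. 1. More precisely, every $\boldsymbol\mu\in\mathcal L(G)$ satisfies*

**a)** $\bar{\boldsymbol\mu}\in\mathcal L(G)$, *and*

**b)** $F(\bar{\boldsymbol\mu})-F(\boldsymbol\mu)=T\sum_r c_r\,\mathrm{KL}(\mu_r\,\|\,\bar\mu_r)\geq0$.

*Proof.* By **a)** and **b)**, the average of a maximizer is a maximizer, and it respects $\mathcal P'$. It therefore suffices to prove these two claims.

*Proof of a).* Clearly $\bar{\boldsymbol\mu}\geq0$, and each $\bar\mu_i$ sums to one because it is a mean of distributions. Fix a class $D$ of positions and a state $s$ of its variables. We show that the errors

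$$e_{i\alpha}=\sum_{x:\,x_i=s}\bar\mu_\alpha(x)-\bar\mu_i(s),\qquad(i,\alpha)\in D,$$

are all equal and sum to zero. They must then all vanish.

Let $(i,\alpha),(j,\beta)\in D$. The factors $\alpha\sim\beta$ have equally many positions in every class, so some matching sends $i$ to $j$. It maps the states with $x_i=s$ bijectively to those with $x_j=s$ and preserves the value of $\bar{\boldsymbol\mu}$. Since also $\bar\mu_i=\bar\mu_j$, we get $e_{i\alpha}=e_{j\beta}$.

The sum of the errors is $\langle\boldsymbol f,\bar{\boldsymbol\mu}\rangle$, where

$$f_\alpha(x)=\#\{i:(i,\alpha)\in D,\ x_i=s\},\qquad f_i(s)=-\#\{\alpha:(i,\alpha)\in D\},$$

and all other entries of $\boldsymbol f$ are zero. Matchings preserve the first count. By equitability, the second depends only on the class of $i$. Hence $\boldsymbol f$ respects $\mathcal P'$, and by Observation 2 the sum equals $\langle\boldsymbol f,\boldsymbol\mu\rangle$. This is the corresponding sum of errors for the feasible point $\boldsymbol\mu$, so it is zero.

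*Proof of b).* Wherever $\bar{\boldsymbol\mu}$ vanishes, so does $\boldsymbol\mu$. Thus $K_r:=\mathrm{KL}(\mu_r\,\|\,\bar\mu_r)$ is finite. Put $g_r(x)=\theta_r(x)-Tc_r\log\bar\mu_r(x)$ where $\bar\mu_r(x)>0$, and $g_r(x)=0$ elsewhere. The vector $\boldsymbol g$ respects $\mathcal P'$, so Observation 2 gives

$$F(\bar{\boldsymbol\mu})=\langle\boldsymbol g,\bar{\boldsymbol\mu}\rangle=\langle\boldsymbol g,\boldsymbol\mu\rangle=F(\boldsymbol\mu)+T\sum_rc_rK_r.\tag{4}$$

Substituting Eq. 2,

$$\sum_rc_rK_r=\sum_ic_{ii}K_i+\sum_\alpha c_{\alpha\alpha}K_\alpha+\sum_\alpha\sum_{i\in\alpha}c_{i\alpha}(K_\alpha-K_i).\tag{5}$$

Each difference $K_\alpha-K_i$ is itself a relative entropy. Indeed, since $\mu_i$ is the marginal of $\mu_\alpha$,

$$K_\alpha-K_i=\mathrm{KL}(\mu_\alpha\,\|\,q),\qquad q(x)=\bar\mu_\alpha(x)\,\frac{\mu_i(x_i)}{\bar\mu_i(x_i)},\tag{6}$$

with $0/0=0$. Here $q$ sums to one by **a)** and is positive wherever $\mu_\alpha$ is. By Eq. 3, every term on the right of Eq. 5 is nonnegative. □

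The counting numbers $c_{ii},c_{\alpha\alpha},c_{i\alpha}$ need not respect $\mathcal P$. They enter only after Eq. 4, to determine a sign.

## 4 ILLUSTRATION AND COMPARISON

Take two binary variables and one factor $\alpha=\{1,2\}$, with $\boldsymbol\theta=0$, $T=1$, $c_\alpha=1$ and $c_1=c_2=-\tfrac12$. Eq. 2 holds with $c_{1\alpha}=c_{2\alpha}=\tfrac12$ and all other counting numbers zero. Let $\mathcal P$ group the two variables together and the two positions together, and let $\boldsymbol\mu$ be the beliefs of the point mass at $(0,1)$.

Averaging makes $\bar\mu_1$ and $\bar\mu_2$ uniform, and makes $\bar\mu_\alpha$ uniform on $\{(0,1),(1,0)\}$. Hence $K_1=K_2=K_\alpha=\log2$. Eq. 4 gives the gain $(1-\tfrac12-\tfrac12)\log 2=0$, in agreement with $F(\boldsymbol\mu)=F(\bar{\boldsymbol\mu})=0$.

**The Argument by Permutations.** In [7], claim **a)** rests on two results. The first is a lemma, stated there without proof, that $\mathcal P$ induces an equitable partition of the linear program over $\mathcal L(G)$. The second is the correspondence between such partitions and fractional automorphisms [4]. Our proof of **a)** replaces both.

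For **b)**, the proof in [7] uses the Birkhoff–von Neumann theorem to write the averaging matrix as a convex combination of permutations. It shows that these preserve $F$ and applies Jensen's inequality. This last step needs further justification when some $c_i$ is negative, since Eq. 2 guarantees concavity on $\mathcal L(G)$ and the permuted points may lie outside it.

In the example, let $\Pi$ exchange $\mu_1$ with $\mu_2$, and let $\Pi'$ exchange $\mu_\alpha(0,1)$ with $\mu_\alpha(1,0)$. The averaging matrix is $\tfrac14(I+\Pi+\Pi'+\Pi\Pi')$, but

$$F(\boldsymbol\mu)=F(\Pi\boldsymbol\mu)=0,\qquad F\big(\tfrac12\boldsymbol\mu+\tfrac12\Pi\boldsymbol\mu\big)=-\log2 .$$

So $F$ is not concave on the convex hull of the permuted points. Our proof avoids this difficulty because it evaluates $F$ only at $\boldsymbol\mu$ and $\bar{\boldsymbol\mu}$.

**The Argument by Gradients.** Zhu and Chen [11, Thm. 3.3] assume, among other conditions, that the gradient at a class-constant point is class-constant. They then use a Lagrangian to show that the average is optimal among all points with the same class sums. For feasibility they add up the constraints of a class and use that these agree at the average. Our proof of **a)** follows this pattern and verifies the conditions that they assume. Our vector $\boldsymbol g$ plays the role of their gradient.

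Their theorem does not apply to Eq. 1 as it stands. The example shows that $F$ need not be concave on the unit box, and entropy is not differentiable at zero. An adaptation would still need our count in **a)**. It would also need a proof that $F$ is concave on $\mathcal L(G)$, followed by a first-order optimality argument on the appropriate face. The usual proof of concavity already takes the regrouping in Eq. 5 together with the concavity of conditional entropy, which is the counterpart of Eq. 6. With the one-line identity in Eq. 4, that much work proves **b)** outright.

**Classical Ingredients.** The regrouping in Eq. 5 is the standard use of counting numbers [5, 10]. Eq. 6 is the chain rule for relative entropy [3]. Eq. 4 is a signed, class-by-class form of the familiar expression of the Jensen–Shannon divergence as a mean relative entropy [6]. Our contribution is to show that these facts and the count in **a)** suffice for the whole theorem.

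## 5 CONCLUSIONS

The lifting theorem for concave free energies follows from the preservation of class sums and Gibbs' inequality. The proof also separates the hypotheses. Equitability makes the average feasible, class-constant potentials and coefficients give the exact gain, and the counting numbers make that gain nonnegative. In particular, claim **a)** and Eq. 4 hold for all class-constant coefficients, including those of the Bethe energy. They may therefore help to bound the loss from lifting energies that are not concave.
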